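# A Weighted Damped Gauss-Newton Method with a Square-Root Iteration Bound for the Generalized Linear Complementarity Problem with the Row P-Property

Claude

*Autonomous unpublished manuscript*

Abstract—**We study the generalized linear complementarity problem (GLCP) over an affine subspace, with $n$ complementary pairs and possibly fewer than $n$ equations. Suppose that the equations are consistent and have the row P-property once the free variables are eliminated, and let $\kappa$ be their handicap. We show that a weighted damped Gauss-Newton method finds an exact solution in $O(\sqrt{n(1+\kappa)}\log\Theta)$ iterations, where $\Theta$ is an explicit condition number. Each iteration takes $O(n^3)$ operations in exact real arithmetic. No feasible starting point, nondegeneracy or uniqueness is needed. The best earlier factor, $\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\}$, was proved for square problems. We also show that the quadratic convergence asserted by Li and Zhou for the unweighted method can fail on underdetermined problems.**

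Keywords- GLCP; weighted Gauss-Newton method; row P-property; handicap; finite termination

## I. INTRODUCTION

Given $M,N\in R^{m\times n}$, $Q\in R^{m\times l}$ and $q\in R^m$, the GLCP asks for $(x,y)\in R^{2n}$ with

$$Mx-Ny\in \mathrm K=\{Qz+q\mid z\in R^l\},\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$

It belongs to the family of extended linear complementarity problems of Mangasarian and Pang ([1]). The choice $m=n$, $N=I$, $Q=0$ gives the standard LCP.

Li and Zhou ([2]) apply a damped Gauss-Newton (DGN) algorithm to the Fischer reformulation of (1). Their main result, Theorem 5.3, assumes the row P-property, $\operatorname{rank}[M,N]=m$ and the existence of an accumulation point. It asserts quadratic convergence and gives no bound on the number of iterations. For rectangular systems, Ye ([3]) computes $\varepsilon$-stationary points in time polynomial in $1/\varepsilon$, and in polynomial time for a special subclass.

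More is known for the standard LCP with a sufficient matrix of handicap $\kappa$. Kojima et al. ([4]) halve the gap $x^Ty$ in $O(\sqrt n(1+\kappa))$ iterations. Ma, Végh and Vladu ([5]) recently lowered this to

$$O\big(\min\{\sqrt n(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\big).$$

Both analyses need a square system. If $m<n$, the Newton matrix has no inverse. Moreover, some $a\ne0$ satisfies $Ma-N(-a)=0$, so the usual $P_*(\kappa)$ inequality on the null space of $[M,-N]$ fails for every $\kappa$.

In this paper we obtain the factor $\sqrt{n(1+\kappa)}$ for any number of equations.

- For every problem of finite handicap, the gap is reduced at this rate from a given central point (Theorem 5.1).
- Under hypotheses weaker than those of [2], the method needs no such point and stops at an exact solution (Theorem 5.2).

A change of algorithm is necessary, since Example 6.1 satisfies the hypotheses of [2] and the DGN iterates converge only linearly on it.

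The use of a weighted local norm to reduce the dependence on $\kappa$ is due to [5]. The weights there come from a theorem of Rump on square matrices and appear only in the analysis. Ours select the step, and they are computed from the factorization that produces it. Their update is modeled on the Lewis weight iteration of Cohen and Peng ([6]). We also borrow Permenter's logarithmic variables ([7]), the two-phase start of [8], and the classical rounding to a vertex. The main new ingredient is Theorem 4.1, whose proof uses the local times of a martingale. The algorithm itself is deterministic.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the vector of ones, $D_a=\operatorname{diag}(a)$ and $a_+=\max\{a,0\}$. Scalar functions and the product $\circ$ act componentwise. In Sections II–V, the constants $C,C_0,C_1,C_2$ and those implied by $O(\cdot)$ are absolute.

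## II. EQUIVALENT FORMS OF THE GLCP

We assume throughout that $q\in\operatorname{range}[M,N,Q]$, which is necessary for solvability. Put

$$\mathcal U=\ker Q^T\cap\operatorname{range}[M,N,Q],$$

and let the rows of $P$ be an orthonormal basis of $\mathcal U$.

**Theorem 2.1** $Mx-Ny\in\mathrm K$ if and only if $PMx-PNy=Pq$. The matrix $[PM,PN]$ has full row rank.

Proof: The first claim follows from the orthogonal decomposition $\operatorname{range}[M,N,Q]=\operatorname{range}Q\oplus\mathcal U$. If $u\in\mathcal U$ and $M^Tu=N^Tu=0$, then $u$ is orthogonal to a space containing it, so $u=0$. ∎

If $Pq=0$, then $(0,0)$ solves (1), and we exclude this case. In the algorithm and its analysis we replace $(M,N,q)$ by $(PM,PN,Pq)$, which increases none of their norms. Thus we may suppose

$$Q=0,\qquad \operatorname{rank}[M,N]=m,\qquad q\neq0 .$$

For $\nu>0$, the smoothed Fischer function $\sqrt{a^2+b^2+2\nu^{-2}}-a-b$ vanishes exactly when $a,b>0$ and $ab=\nu^{-2}$. We solve these $n$ equations identically by taking $(x,y)=(e^v,e^{-v})/\nu$. What remains is the system

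$$H(v):=Me^v-Ne^{-v}=\nu q .$$

Define the $m\times n$ matrices

$$T=T(v)=MD_{e^v}+ND_{e^{-v}},\qquad S=S(v)=MD_{e^v}-ND_{e^{-v}},$$

with columns $T_j$ and $S_j$. Then $H'(v)=T$ and $H(v)=S\mathbf 1$. Let $\mathcal F=\{(x,y)\ge0\mid Mx-Ny\in\mathrm K\}$. Substitution gives the next result.

**Theorem 2.2** If $\nu>0$, $\|d\|_\infty<1$ and $H(v)+Td=\nu q$, then

$$x=e^v\circ(\mathbf 1+d)/\nu,\qquad y=e^{-v}\circ(\mathbf 1-d)/\nu \tag{2}$$

satisfy $(x,y)\in\mathcal F$ and $x_jy_j\le\nu^{-2}$ for all $j$.

To *round* a point of $\mathcal F$, mark a smaller member of each pair $(x_j,y_j)$. While the columns of $[M,-N]$ on the current support are dependent, choose a null vector with support in that set, with a negative entry and with nonpositive sum of marked entries. Move along it until a coordinate vanishes. This ends at a vertex of $\mathcal F$, and Gaussian elimination carries it out in $O(n^3)$ operations when $m\le n$.

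Let $\zeta$ be the smallest positive coordinate of any vertex of $\mathcal F$.

**Theorem 2.3** If $(x,y)\in\mathcal F$, $x_jy_j\le\nu^{-2}$ for all $j$, and $\nu>n/\zeta$, then rounding gives a solution of (1).

Proof: The sum of the marked coordinates is at most $n/\nu<\zeta$ and never increases. Hence all of them vanish at the final vertex. ∎

## III. DEFINITIONS AND PRELIMINARY RESULTS

Write $\rho_j(u)=(M^Tu)_j(N^Tu)_j$.

**Definition 3.1** The pair $M,N$ has the *row P-property on $\ker Q^T$* if $\max_j\rho_j(u)>0$ whenever $Q^Tu=0$ and $(M^Tu,N^Tu)\ne0$. Its *handicap* $\kappa\in[0,\infty]$ is the infimum of the numbers $k\ge0$ such that

$$\sum_j\rho_j(u)+4k\sum_j\rho_j(u)_+\ge0\qquad\text{for all }u\in\ker Q^T. \tag{3}$$

Neither notion is affected by the reduction in Theorem 2.1. For the standard LCP, $\kappa$ is the usual handicap of $M^T$, which equals that of $M$ when $M$ is sufficient ([9]).

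Under the row P-property on $\ker Q^T$, compactness gives

$$\sigma^2:=\min_{u\in\mathcal U,\ \|u\|=1}\ \max_j\rho_j(u)>0 .$$

Since $\sum_j|\rho_j(u)|\le\|M\|\|N\|\|u\|^2$, the handicap is then finite, and

$$\max\{2,\sqrt{1+\kappa}\}\le(\|M\|+\|N\|)/\sigma. \tag{4}$$

From now on assume $\kappa<\infty$ and put $\chi=\sqrt{1+\kappa}$. For fixed $v$, define

$$t(u)=T^Tu,\qquad s(u)=S^Tu,\qquad \psi_j(u)=\big(|t_j(u)|-\tfrac12|s_j(u)|\big)_+ .$$

**Lemma 3.1** For all $v$ and $u$, $\|s(u)\|\le4\chi\|\psi(u)\|$. In particular, $T$ has full row rank and $m\le n$.

Proof: Since $t_j^2-s_j^2=4\rho_j$, inequality (3) gives

$$\|s\|^2\le\|t\|^2+4\kappa\sum_j(t_j^2-s_j^2)_+ .$$

We have $t_j^2\le2\psi_j^2+s_j^2/2$. The identity

$$\tfrac43\big(|t_j|-\tfrac12|s_j|\big)^2-(t_j^2-s_j^2)=\tfrac13\big(|t_j|-2|s_j|\big)^2$$

shows that $(t_j^2-s_j^2)_+\le\frac43\psi_j^2$. Therefore $\|s\|^2\le(4+\frac{32}3\kappa)\|\psi\|^2$.

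If $t(u)=0$, then $s(u)=0$. Hence $M^Tu=N^Tu=0$, and $u=0$. ∎

For weights $\gamma\in(0,1]^n$, put $W=TD_\gamma T^T$ and consider the dual norms

$$\|u\|_W^2=u^TWu=\sum_j\gamma_jt_j(u)^2,\qquad \|r\|_*^2=r^TW^{-1}r .$$

The Cauchy-Schwarz inequality gives

$$\|Th\|_*\le\|D_\gamma^{-1/2}h\|\qquad(h\in R^n). \tag{5}$$

**Definition 3.2** Let $c_j=\|S_j\|_*$. The pair $(v,\gamma)$ is *balanced* if

$$\tfrac12\le\gamma_j(1+c_j)\le2\qquad\text{for all }j.$$

**Lemma 3.2** Fix $v$ and start from $\gamma=\mathbf 1$. The simultaneous update $\gamma_j\leftarrow1/(1+c_j)$ yields a balanced pair after $O(\log(2+\kappa))$ repetitions.

Proof: Let $E=\max_j|\log(\gamma_j(1+c_j))|$. An update multiplies each weight by a factor in $[e^{-E},e^E]$. It therefore multiplies each $1+c_j$ by a factor in $[e^{-E/2},e^{E/2}]$, so $E$ is at least halved. Initially $c_j\le4\chi$, by Lemma 3.1 and $\psi_j\le|t_j|$. ∎

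We shall use the following published facts. Part (a) is the occupation times formula ([10, Ch. VI]). Part (b) combines the Burkholder-Davis-Gundy inequality ([10, Ch. IV]) with the Barlow-Yor inequality ([11]; also [10, Ch. XI]).

**Lemma 3.3** Let $Z$ be a real continuous martingale on $[0,\tau]$ with constant $Z_0$ and quadratic variation $\langle Z\rangle$. Let $\ell^a$ be its local time at level $a$ and time $\tau$.

(a) Almost surely, $\int_0^\tau 1_{\{Z\in A\}}\,d\langle Z\rangle=\int_A\ell^a\,da$ for all Borel sets $A$.

(b) Both $\big\|\sup_{[0,\tau]}|Z-Z_0|\big\|_{L^4}$ and $\|\sup_a\ell^a\|_{L^4}$ are at most an absolute constant times $\|\langle Z\rangle_\tau\|_{L^2}^{1/2}$.

## IV. A UNIFORM NONSINGULARITY ESTIMATE

Lemma 3.1 gives $\|s(u)\|\le4\chi\|t(u)\|$. Balanced weights can be very small, but the next theorem shows that inserting them costs only a constant factor. The idea is to perturb $u$ at random, without changing its mean, so that $|s_j|$ rarely falls below $2|t_j|$ at the indices of small weight.

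**Theorem 4.1** Suppose that $\kappa<\infty$ and $(v,\gamma)$ is balanced. Then $\|s(u)\|\le C\chi\|u\|_W$ for all $u$. Equivalently,

$$\|Sh\|_*\le C\chi\|h\|\qquad(h\in R^n). \tag{6}$$

Proof: Fix $u^0$ with $\|u^0\|_W=1$. For each $k$, choose $w^k$ with $\|w^k\|_W=1$ and $s_k(w^k)=c_k$.

*Choice of variances.* The nonnegative matrix with entries $\gamma_jt_j(w^k)^2$ has all column sums equal to $1$. By the Neumann series, the system

$$2\pi_j=\frac1n+\gamma_jt_j(u^0)^2+\sum_k\gamma_jt_j(w^k)^2\pi_k\qquad(j=1,\dots,n)$$

has a positive solution. Summing over $j$ gives $\sum_j\pi_j=2$. Define $A_j>0$ and $V_j\ge0$ by

$$A_j^2=\frac{2\pi_j}{\gamma_j}\ \ge\ t_j(u^0)^2+\sum_k\pi_kt_j(w^k)^2,\qquad V_j^2=\sum_k\pi_ks_j(w^k)^2 .$$

Let $J=\{j\mid c_j\ge1\}$. Balance gives $\gamma_jc_j\ge1/4$ on $J$ and $\gamma_j\ge1/4$ off $J$. Thus

$$A_j^2/c_j\le8\pi_j\quad(j\in J),\qquad A_j^2\le8\pi_j\quad(j\notin J). \tag{7}$$

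For an absolute constant $\theta>0$ to be fixed below, put

$$I=\{j\in J\mid V_j\le\theta c_jA_j\}.$$

*The martingale.* Let $B^1,\dots,B^n$ be independent Brownian motions, and consider

$$dU_r=\sum_k\big(\pi_k+1_{\{k\in I\}}\psi_k(U_r)^2\big)^{1/2}\,w^k\,dB^k_r,\qquad U_0=u^0 .$$

The coefficients are globally Lipschitz. Hence the solution exists on $[0,1]$ and is a continuous martingale whose supremum has finite moments of all orders. Put

$$Y_j(r)=\int_0^r\psi_j(U_{r'})^2\,dr' .$$

The functions $r\mapsto\|Y_j(r)\|_{L^2}$ are continuous and nondecreasing. Let $\tau$ be the largest number in $[0,1]$ such that $\|Y_k(\tau)\|_{L^2}\le\pi_k$ for all $k\in I$. Note that $\tau$ is not random.

For every linear form $g$,

$$\langle g(U)\rangle_\tau=\sum_kg(w^k)^2\big(\pi_k\tau+1_{\{k\in I\}}Y_k(\tau)\big),$$

and so $\|\langle g(U)\rangle_\tau\|_{L^2}\le2\sum_k\pi_kg(w^k)^2$.

Let $X_j=\sup_{r\le\tau}|t_j(U_r)|$, and let $\ell_j$ be the supremum over all levels of the local time of $s_j(U)$ at time $\tau$. Lemma 3.3(b) gives an absolute constant $C_0$, independent of $\theta$, with

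$$\|X_j\|_{L^4}\le C_0A_j,\qquad \|\ell_j\|_{L^4}\le C_0V_j. \tag{8}$$

Take $\theta=1/(64C_0^2)$.

*Occupation estimates.* If $r\le\tau$ and $\psi_j(U_r)>0$, then $|s_j(U_r)|<2X_j$. Also,

$$d\langle s_j(U)\rangle_r\ge\big(V_j^2+1_{\{j\in I\}}c_j^2\psi_j(U_r)^2\big)\,dr .$$

Applying Lemma 3.3(a) to the interval $[-2X_j,2X_j]$, we obtain

$$\int_0^\tau1_{\{\psi_j(U_r)>0\}}\big(V_j^2+1_{\{j\in I\}}c_j^2\psi_j(U_r)^2\big)\,dr\le4X_j\ell_j. \tag{9}$$

For $j\in I$, (9) gives $c_j^2Y_j(\tau)\le4X_j\ell_j$. By (7), (8) and Hölder's inequality,

$$\|Y_j(\tau)\|_{L^2}\le\frac{4C_0^2A_jV_j}{c_j^2}\le\frac{4C_0^2\theta A_j^2}{c_j}\le\frac{\pi_j}2 .$$

By continuity, this forces $\tau=1$.

For $j\in J\setminus I$, we have $V_j>\theta c_jA_j>0$. Since $\psi_j(U_r)\le X_j$, (9) gives $V_j^2Y_j(1)\le4X_j^3\ell_j$. Hence

$$\mathbb E\,Y_j(1)\le\frac{4C_0^4A_j^3}{V_j}\le\frac{4C_0^4A_j^2}{\theta c_j}\le\frac{32C_0^4}{\theta}\,\pi_j .$$

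For $j\notin J$, we simply use $\mathbb E\,Y_j(1)\le\mathbb E X_j^2\le8C_0^2\pi_j$.

*Conclusion.* Since $\sum_j\pi_j=2$, the three cases give $\sum_j\mathbb E\,Y_j(1)\le C_1$. As $\mathbb E\,U_r=u^0$, Jensen's inequality and Lemma 3.1 yield

$$\|s(u^0)\|^2\le\int_0^1\mathbb E\|s(U_r)\|^2dr\le16\chi^2\sum_j\mathbb E\,Y_j(1)\le16C_1\chi^2 .$$

Inequality (6) follows by duality. ∎

## V. THE ALGORITHM AND ITS CONVERGENCE

The weighted damped Gauss-Newton (WDGN) algorithm tracks the equation $H(v)=p$. The target $p$ moves first from $H(0)$ to $0$, and then along the ray through $q$. Damping consists in limiting each move to local length $\beta=1/40$. None of $\kappa$, $\sigma$, $\zeta$ or $C$ has to be known.

**WDGN Algorithm**

Step 1. Set $v=0$, $p=H(0)$ and $\nu=0$. Compute balanced weights $\gamma$ by Lemma 3.2.

Step 2. Factor $W=TD_\gamma T^T$ and compute $c_1,\dots,c_n$. If $\nu=0$ and $p\ne0$, set
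$$\nu^+=0,\qquad p^+=(1-\beta/\|p\|_*)_+\,p .$$
Otherwise set
$$\nu^+=\nu+\beta/\|q\|_*,\qquad p^+=\nu^+q .$$

Step 3. Compute $d=D_\gamma T^TW^{-1}(p^+-H(v))$.

Step 4. If $\nu^+>0$, form $(x,y)$ by (2) with $\nu^+$ in place of $\nu$, and round it. Stop if the result solves (1).

Step 5. Set $v^+=v+d$ and $\gamma_j^+=1/(1+c_j)$. Go to Step 2 with $(v^+,\gamma^+,p^+,\nu^+)$.

An iteration uses $O(n^3)$ arithmetic operations and $O(n)$ exponentials and square roots. The next lemma shows that the step reduces the residual quadratically, with constants independent of the data.

**Lemma 5.1** Suppose that $(v,\gamma)$ is balanced and $\eta:=\|p^+-H(v)\|_*\le1/20$. Then $\|d\|_\infty\le\eta$ and $(v^+,\gamma^+)$ is balanced. In the norm $\|\cdot\|_*^+$ of the new pair,

$$\|H(v^+)-p^+\|_*^+\le2\eta^2 .$$

Proof: We have $Td=p^+-H(v)$ and $\sum_jd_j^2/\gamma_j=\eta^2$, so $\|d\|_\infty\le\eta$. Direct calculation gives

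$$T_j^+=T_j\cosh d_j+S_j\sinh d_j,\qquad S_j^+=S_j\cosh d_j+T_j\sinh d_j,$$

$$H(v^+)-p^+=S(\cosh d-\mathbf 1)+T(\sinh d-d).$$

For $|a|\le1/20$ we have $\cosh a-1\le0.51a^2$, $|\sinh a|\le1.01|a|$ and $|\sinh a-a|\le0.01a^2$. Using (5) and $\gamma_jc_j\le2$, we get

$$\|H(v^+)-p^+\|_*\le0.51\sum_jc_jd_j^2+0.01\eta^2\le1.03\eta^2. \tag{10}$$

Next, $|s_j(u)|\le c_j\|u\|_W$ implies

$$\sum_j\gamma_js_j(u)^2d_j^2\le\|u\|_W^2\sum_j(\gamma_jc_j)^2\frac{d_j^2}{\gamma_j}\le4\eta^2\|u\|_W^2 .$$

Consequently

$$\|D_\gamma^{1/2}(T^+-T)^Tu\|\le(0.51\eta^2+2.02\eta)\|u\|_W\le0.11\|u\|_W .$$

Since $\gamma_j^+/\gamma_j\in[1/2,2]$, passing to the dual norms gives

$$0.63\|r\|_*\le\|r\|_*^+\le1.6\|r\|_*\qquad(r\in R^m). \tag{11}$$

The residual bound follows from (10) and (11).

Finally, (5) gives $\|S_j^+-S_j\|_*\le0.51\eta^2c_j+1.01\eta\le0.06(1+c_j)$. Together with (11), this yields

$$\gamma_j^+(1+c_j^+)=\frac{1+c_j^+}{1+c_j}\in[0.63\cdot0.94,\ 1.6\cdot1.06]\subset[\tfrac12,2].\qquad∎$$

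Step 2 ensures $\|p^+-p\|_*\le\beta$. By Lemma 5.1 and induction, every iteration starts from a balanced pair with $\|H(v)-p\|_*\le\beta$. Since $H(v)=S\mathbf 1$, Theorem 4.1 gives

$$\|p\|_*\le\Lambda:=C\chi\sqrt n+\beta. \tag{12}$$

When $\nu>0$ we have $p=\nu q$, and therefore

$$\nu^+\ge(1+\beta/\Lambda)\,\nu. \tag{13}$$

**Theorem 5.1** Suppose that $\kappa<\infty$ and that a point $(x^0,y^0)\in\mathcal F$ with $x^0\circ y^0=\mu\mathbf 1$, $\mu>0$, is given. In Step 1 use instead $\nu=\mu^{-1/2}$, $v=\log(\nu x^0)$ and $p=\nu q$. Then, for every $\varepsilon>0$, the algorithm produces $(x,y)\in\mathcal F$ with $x^Ty\le\varepsilon$ within

$$O\big(\sqrt{n(1+\kappa)}\,\log(2+n\mu/\varepsilon)\big)$$

iterations.

Proof: Initially $H(v)=p$, so the induction above applies. By Theorem 2.2, Step 4 forms a point of $\mathcal F$ with $x^Ty\le n/(\nu^+)^2$. The bound follows from (13). It also covers the updates of Lemma 3.2. ∎

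We now come to the main result.

**Theorem 5.2** Suppose that $q\in\operatorname{range}[M,N,Q]$ and that $M,N$ has the row P-property on $\ker Q^T$. Then either $(0,0)$ solves (1), or the WDGN Algorithm stops at an exact solution of (1) within

$$O\big(\sqrt{n(1+\kappa)}\,\log\Theta\big)\ \text{ iterations},\qquad \Theta=\frac n\sigma\Big(\|M\|+\|N\|+\frac{\|q\|}\zeta\Big).$$

If, in addition, the data are integers of total bit length $L$ and $[M,N,Q]$ has full row rank, then $\log\Theta=O(L)$.

Proof: By (6), $c_j\le C\chi$ at every iteration, so $\gamma_j\ge1/(2+2C\chi)$. For each $u$ there is an index $j$ with $t_j(u)^2\ge4\rho_j(u)\ge4\sigma^2\|u\|^2$. Hence, at every iteration,

$$\|r\|_*\le\frac{C_2\sqrt\chi}{\sigma}\|r\|\qquad(r\in R^m). \tag{14}$$

While $\nu=0$ and $\|p\|_*>\beta$, inequality (12) shows that $p$ is multiplied by a positive factor at most $1-\beta/\Lambda$. Once $\|p\|_*\le\beta$, at most one more iteration makes $p=0$. Initially $\|p\|\le\sqrt n(\|M\|+\|N\|)$. By (4) and (14), the target reaches $0$ within $O(\Lambda\log\Theta)$ iterations.

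The next iteration gives $\nu\ge\beta\sigma/(C_2\sqrt\chi\,\|q\|)$. It also produces a point of $\mathcal F$. Since $0\notin\mathcal F$, the number $\zeta$ is well defined. By (4) and (13), $\nu$ exceeds $n/\zeta$ after $O(\Lambda\log\Theta)$ further iterations. Theorems 2.2 and 2.3 show that the algorithm has stopped by then.

For the last assertion, we return to the original integer data, for which $\mathcal U=\ker Q^T$. Cramer's rule gives $\zeta\ge2^{-O(L)}$. To bound $\sigma$, let $u\in\mathcal U$ be a unit vector. Consider the cone of all $u'\in\mathcal U$ such that each entry of $(M^Tu',N^Tu')$ is zero or has the sign of the corresponding entry for $u$. This cone is pointed and is generated by integer vectors of norm $2^{O(L)}$.

Write $u$ as a nonnegative combination of at most $m$ such generators. One of them, say $u'$, has coefficient $\lambda\ge2^{-O(L)}$. By the row P-property and integrality, $\rho_j(u')\ge1$ for some $j$. The signs agree, so $\rho_j(u)\ge\lambda^2$. Thus $\sigma\ge2^{-O(L)}$. ∎

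The rank condition of [2] implies the range condition of Theorem 5.2. The row P-property of [2] is required on all of $R^m$, so it implies ours. Hence Theorem 5.2 covers every problem admitted by [2, Theorem 5.3].

## VI. AN EXAMPLE

Let $\phi(a,b)=\sqrt{a^2+b^2}-a-b$. For $\omega=(x,y,z)$, let $\Psi(\omega)$ consist of $Mx-Ny-Qz-q$ and the values $\phi(x_j,y_j)$, and put $f=\frac12\|\Psi\|^2$. The DGN algorithm of [2] takes $V\in\partial\Psi(\omega)$ and computes

$$h=(V^TV+fI)^{-1}V^T\Psi=V^T(VV^T+fI)^{-1}\Psi .$$

It accepts the full step $\omega-h$ if $f(\omega)-f(\omega-h)\ge\delta\nabla f(\omega)^Th$, where $\delta\in(0,1)$ is a parameter. Since $\nabla f^Th\le2f$, this test holds whenever $\delta\le1/3$ and $f(\omega-h)\le f(\omega)/3$.

**Example 6.1** Take $m=1$, $n=2$, $0<\delta\le1/3$ and

$$M=(2,\ 1),\qquad N=(-2,\ 1),\qquad Q=0,\qquad q=1 .$$

The rank condition holds, and $\rho_2(u)=u^2$ gives the row P-property. We claim that, from some starting points arbitrarily close to the solution $x^*=(0,1)$, $y^*=(0,0)$, the DGN iterates converge to this solution only linearly.

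Proof: The variable $z$ never moves. Use the error coordinates $e=(x_1,y_1,x_2-1,y_2)$, and for $(x_1,y_1)\ne0$ put

$$V_0=\begin{pmatrix}2&2&1&-1\\ \partial_a\phi(x_1,y_1)&\partial_b\phi(x_1,y_1)&0&0\\0&0&0&-1\end{pmatrix}.$$

These matrices form a compact set and all have full row rank. Moreover $V=V_0+O(\|e\|)$ and, by the homogeneity of $\phi$, $\Psi=V_0e+O(\|e\|^2)$. Hence $e-h$ is the orthogonal projection of $e$ onto $\ker V_0$, up to $O(\|e\|^2)$.

For $r\in[0.3,0.4]$, let

$$E(r)=(r,-1,2-2r,0),\qquad \tilde E(r)=(-1,r,2-2r,0).$$

At a positive multiple of $E(r)$, the kernel of $V_0$ is spanned by $\tilde E(r')$, where

$$r'=\frac{\sqrt{1+r^2}-r}{\sqrt{1+r^2}+1}\in[0.32,0.37].$$

For all $r,r'\in[0.3,0.4]$,

$$E(r)^T\tilde E(r')\in[0.64,1.36],\qquad \|\tilde E(r')\|^2\in[2.6,3.05],\qquad \phi(r,-1)\in[1.67,1.75].$$

Choose $\epsilon>0$ small, and then $\alpha_0>0$ small relative to $\epsilon$. Suppose that $e=\alpha(E(r)+\xi)$ with $r\in[0.3,0.4]$, $\|\xi\|\le\epsilon$ and $0<\alpha\le\alpha_0$. The estimates above give

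$$e-h=\alpha'(\tilde E(r')+\xi'),\qquad r'\in[0.3,0.4],\qquad 0.2\le\alpha'/\alpha\le0.53,$$

with $\|\xi'\|=O(\alpha)\le\epsilon$. The ratio of the new and old values of $f$ is at most

$$(0.53\cdot1.75/1.67)^2+O(\epsilon+\alpha_0)<1/3,$$

so the full step is accepted.

The same argument applies with $E$ and $\tilde E$ exchanged. By induction the errors tend to zero, while the ratios of successive error norms stay bounded away from zero. ∎

Thus [2, Theorem 5.3] does not hold as stated. Inequality (13) of that paper needs the limiting Jacobian to have full column rank, whereas its hypotheses give only full row rank. By Theorem 5.2, the WDGN Algorithm solves this example in finitely many iterations.
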